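\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\BDS}{\texttt{BDS}}
\newcommand{\RSVM}{\texttt{RSVM}}

\title{What Bilevel Data Selection Learns: An Implicit Ramp-Loss SVM\\ and Oracle Test Error under a Harmful Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel data selection (\BDS) trains a language model together with one weight per fine-tuning sample, guided by a small validation set. Its existing guarantees concern the validation loss. They do not say which samples the algorithm keeps or whether these samples lower the test error. We address both questions. For a softmax head on fixed features and an arbitrary, possibly contradictory, fine-tuning pool, we prove that penalty-based gradient descent converges in direction to a KKT point of a ramp-loss SVM with hard constraints on the validation data. Each weight follows a power law determined by the clipped margin of its sample. This holds from every initialization for sigmoid weights, and once the loss is small for softmax weights. A subsequential version holds for gradient flow on Transformers of any depth. We then analyze all KKT points in an autoregressive model with binary tokens and $p$-dimensional Gaussian features. Given $\widetilde O(p)$ validation responses and $n$ pool responses, of which only a fraction $\beta$ need be correct, \BDS{} with sigmoid weights attains test error $\widetilde O(p/(\beta n))$ and sorts all but $\widetilde O(p)$ samples correctly. Up to logarithms, this is the best rate available after an oracle has removed every harmful sample. On a pool covered by this guarantee, direct mixing cannot beat the validation-only rate at any mixing ratio. Softmax weights can be reduced to validation-only training by adding samples to that pool.
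\end{abstract}

\section{Introduction}

A student who has mastered a few worked examples can profit from a pile of unreliable notes. The examples show which notes to distrust, and the remaining notes teach what the examples never covered.

Bilevel data selection (\BDS) is meant to do the same for supervised fine-tuning (SFT) of large language models \cite{seal,source}. A small trusted validation set guides the weights of a large untrusted pool, and gradient descent on a penalty objective updates the model and the weights together. The hope is to learn as much as if the harmful samples had been removed by hand. The usual alternative, \emph{direct mixing}, minimizes a fixed combination of the validation loss and the pool loss.

Xiao, Xuan, Liu, Kompella and Chen \cite{source} give three results in support of this hope. An optimum of \BDS{} has lower validation loss than direct mixing above a threshold ratio. Its weights are supported on useful samples. Under a rank condition, gradient descent approaches an optimum for a one-layer Transformer. However, training on the validation set alone attains the same validation loss, and a point mass on one useful sample is an optimal weighting. The rank condition also lets the model fit the validation set and the whole pool at once, so it excludes conflicting data. Any statistical benefit of the pool depends on \emph{which} optimum the algorithm finds when the data conflict.

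Our central contribution is to characterize that optimum and bound its test error. The selector logits turn out to act as the slack variables of a support vector machine (SVM). Because cross-entropy grows only linearly on wrong predictions, these slacks saturate. The algorithm therefore optimizes a bounded, outlier-resistant loss that appears nowhere in its objective. We show that this loss is enough to recover the oracle rate from a mostly harmful pool.

\subsection{Related Work}

\noindent\textbf{Bilevel data reweighting.}
Validation-guided weights were learned by gradient methods in \cite{franceschi,ren}. Penalty methods and their optimization guarantees appear in \cite{pbgd,unlocking,seal,source}. Concentration of normalized weights has been analyzed under a separation of time scales \cite{ivanova} and with frozen gradient alignments \cite{du}, and has been observed for \BDS{} \cite{shi}. Zhang et al.\ \cite{zhang} prove that meta-reweighting filters noisy labels for a finite period, assuming that the sign of the kernel between two points reveals whether their classes agree. Zhai et al.\ \cite{zhai} show that weights with positive limits do not change the implicit bias. Our weights may vanish, and their decay rates determine the limit. None of these works gives a test-error rate for the coupled dynamics.

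\noindent\textbf{Implicit bias.}
On separable data, gradient descent approaches KKT points of a hard-margin problem \cite{soudry,lyu,ji}. We use the normalized-margin argument of Lyu and Li \cite{lyu}, with an offset that restores a one-sided Euler inequality as in Cai et al.\ \cite{cai}. Their theorems do not apply directly: on misclassified samples our objective has an unbounded homogeneity defect, and their models exclude softmax attention and normalization. Hu, Li and Yu \cite{hu} found a related effect for the squared loss, where trainable per-sample offsets induce a ridge penalty.

\noindent\textbf{Robust learning.}
Ramp-loss SVMs are classical \cite{collobert,xu}, as is the correspondence between robust losses and \emph{explicitly} regularized weights \cite{black}. Diakonikolas et al.\ \cite{dktz} showed that stationary points of a population ramp loss learn halfspaces under Massart noise. We follow their idea of controlling every stationary point, here for a constrained empirical problem over whole responses. Efficient Massart learners with near-optimal dependence on dimension and accuracy were already known \cite{yan}. Learning from a corrupted majority with a little trusted data is the semi-verified model of \cite{csv}, and \cite{das} exploits batches in that regime. Those works design special-purpose algorithms, whereas we analyze plain gradient descent on the \BDS{} penalty.

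\subsection{Our contributions}

\begin{enumerate}[label=\textbf{C\arabic*)}]
\item We characterize the limit of gradient-based \BDS{} on an arbitrary pool, including the decay exponent of every weight (Theorem~\ref{thm:bias}). The characterization extends along subsequences to trainable Transformers (Theorem~\ref{thm:deep}).
\item For Gaussian features, we prove that \BDS{} with sigmoid weights attains the oracle test error up to logarithms, from every initialization and under a harmful majority. It also keeps almost all correct samples and discards almost all others (Theorem~\ref{thm:rate}).
\item We separate \BDS{} from direct mixing in test error, for all mixing ratios and stopping times (Theorem~\ref{thm:mix}). We also show that softmax normalization lets rejected samples erase the influence of useful ones (Proposition~\ref{prop:softmax}).
\end{enumerate}

\section{Preliminaries}

\noindent\textbf{Notations.}
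We write $t^+=\max\{t,0\}$, $t^-=(-t)^+$ and $[N]=\{1,\dots,N\}$, and $e_i$ is a standard basis vector. Parameters carry the Euclidean or Frobenius norm, and Hessians carry the operator norm.

\noindent\textbf{SFT.}
The validation samples are indexed by a set $\cV$ of size $N'$, and the pool by $[N]$ with $N\ge2$. A sample $a$ is a prompt $x$ with a response $y$ of at most $D$ tokens, nonempty unless stated otherwise. At position $d$ the model computes a feature $h=h(x,y_{<d})\in\R^p$ and logits $\theta h$. Each wrong token $v\ne y_d$ gives a \emph{contrast} $g=(e_{y_d}-e_v)h^\top$. Let $\cG_{a,d}$ list the contrasts at position $d$, and let $\cG_a$ list those of the whole response. The SFT loss and the margin are
\begin{equation}\label{eq:loss}
\ell_a(\theta)=\sum_{d}\log\Big(1+\sum_{g\in\cG_{a,d}}e^{-\ip g\theta}\Big),\qquad m_a(\theta)=\min_{g\in\cG_a}\ip g\theta .
\end{equation}
We use only the form \eqref{eq:loss} and a bound $\|g\|\le B$ on all contrasts. We say that $\theta$ \emph{fits} $a$ if $m_a(\theta)>0$, in which case greedy decoding reproduces the response. We set
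\[
\partial m_a^+(\theta)=\{0\}\ \text{ if }m_a(\theta)<0,\qquad
\partial m_a^+(\theta)=\operatorname{conv}\{g\in\cG_a\cup\{0\}:\ip g\theta=m_a(\theta)\}\ \text{ otherwise.}
\]

A pool sample $i$ is \emph{refuted} if $m_i(\theta)<0$ for every $\theta$ that fits the validation set. Among samples that can be fitted on their own, these are exactly the useless samples of \cite{source}, namely those that cannot be fitted together with $\cV$. Indeed, if $\theta$ fits $\cV$, $m_i(\theta)\ge0$ and $\theta'$ fits $i$, then $\theta+t\theta'$ fits both for small $t>0$.

\noindent\textbf{Bilevel data selection.}
For a penalty $\gamma>0$ and a stepsize ratio $\alpha>0$, the objective and the updates are
\begin{gather}
\cL(\omega,\theta)=\frac1{N'}\sum_{j\in\cV}\ell_j(\theta)+\frac\gamma N\sum_{i=1}^N\sigma_i(\omega)\ell_i(\theta),\label{eq:obj}\\
\theta^{k+1}=\theta^k-\eta\nabla_\theta\cL(\omega^k,\theta^k),\qquad
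\omega^{k+1}=\omega^k-\alpha\eta\nabla_\omega\cL(\omega^k,\theta^k).\label{eq:gd}
\end{gather}
The \emph{softmax selector} is $\sigma_i(\omega)=e^{\omega_i}/\sum_{i'}e^{\omega_{i'}}$. With $\alpha=1$ it gives the update of \cite[Algorithm 2]{source}. The \emph{sigmoid selector} is $\sigma_i(\omega)=1/(1+e^{-\omega_i})$, a standard choice in data hyper-cleaning \cite{pbgd}. We will need the constants
\[
G=B+\sqrt{2\alpha},\qquad \cL_*=\frac{\min\{1/N',\gamma/N\}}{e^2N}.
\]

\section{Implicit bias of gradient-based \BDS}

We assume nothing about the pool. Its samples may contradict the validation set and each other.

\begin{assumption}[Separable validation data]\label{ass:sep}
Some $\theta$ fits every validation sample.
\end{assumption}

\begin{definition}[Ramp SVM]
For $\kappa\in(0,1]$ and $R\subseteq[N]$, let $\xi_i(\theta)=(\kappa-m_i(\theta)^+)^+$ and
\[
\RSVM(\kappa,R):\quad\min_\theta\ \frac12\|\theta\|^2+\frac1{2\alpha}\sum_{i\notin R}\xi_i(\theta)^2\quad\text{s.t.}\quad m_a(\theta)\ge1\ \text{ for all }a\in\cV\cup R.
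\]
A feasible $\theta$ is a \emph{KKT point} if there are $\bar g_a\in\partial m_a^+(\theta)$ and $\lambda_a\ge0$ such that
\begin{equation}\label{eq:kkt}
\theta=\sum_{a\in\cV\cup R}\lambda_a\bar g_a+\frac1\alpha\sum_{i\notin R}\xi_i(\theta)\bar g_i,\qquad \lambda_a=0\ \text{ unless }m_a(\theta)=1 .
\end{equation}
\end{definition}

\begin{theorem}[\BDS{} converges to a ramp SVM]\label{thm:bias}
Suppose Assumption~\ref{ass:sep} holds, the features are fixed, and $0<\eta\le1/(G^2\cL(\omega^0,\theta^0))$. For the softmax selector, suppose also that some iterate has $\cL<\cL_*$. Then $\cL(\omega^k,\theta^k)=\Theta(1/k)$, and $\theta^k/\log k$ converges to a KKT point $\bar\theta$ of $\RSVM(\kappa,R)$. The weights satisfy
\begin{equation}\label{eq:weights}
\frac{\log\sigma_i(\omega^k)}{\log k}\longrightarrow
\begin{cases}-1+\min\{m_i(\bar\theta)^+,\kappa\},&i\notin R,\\0,&i\in R.\end{cases}
\end{equation}
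The parameters $\kappa$ and $R$ are as follows.
\begin{enumerate}[label=(\alph*)]
\item For the sigmoid selector, $\kappa=1$ and $R=\emptyset$. Moreover, the weight of every sample with $m_i(\bar\theta)>1$ has a positive limit.
\item For the softmax selector, $R$ is a nonempty set of \emph{leaders}, and $\kappa\in(0,1]$ satisfies
\begin{equation}\label{eq:kappa}
\sum_{i\notin R}\xi_i(\bar\theta)=|R|(1-\kappa).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bias}. The extra softmax hypothesis holds for every run that drives the penalty objective to zero.

\noindent\textbf{Interpretation.}
Up to polynomial factors, $\ell_i$ equals $e^{-m_i^+}$. Every term $\sigma_i\ell_i$ must fall to order $1/k$, and the weight supplies whatever the margin does not. A sample with negative limiting margin has weight $k^{-1+o(1)}$ and contributes \emph{nothing} to \eqref{eq:kkt}. This includes every refuted sample. The penalty $\gamma$ does not appear in the limiting program. The balance between the pool and the validation set is set by the stepsize ratio $\alpha$.

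\noindent\textbf{Transformers of any depth.}
Now let the features depend on trainable parameters $\psi$. Assume that the contrasts are $C^2$ in $\psi$ and bounded by $B$ uniformly in $\psi$. This covers the one-layer Transformer of \cite{source}, with $\theta=W_{ov}$ and $\psi=W_{kq}$, since its features are convex combinations of token embeddings. It also covers any smooth Transformer with an untied output matrix and a final normalization layer of fixed gain.

\begin{theorem}[Trainable backbone]\label{thm:deep}
Consider the flow $(\dot\theta,\dot\psi,\dot\omega)=-(\nabla_\theta\cL,\nabla_\psi\cL,\alpha\nabla_\omega\cL)$. Suppose that at some time $\cL<(\log2)/N'$ for the sigmoid selector, or $\cL<\cL_*$ for the softmax selector. Then $\cL=t^{-1+o(1)}$, and $(\theta,\omega)/\log t$ is bounded as $t\to\infty$. There is a set of exceptional times $E\subset[2,\infty)$, with
\[
\int_E\frac{\cL}{\log t}\,dt<\infty=\int_2^\infty\frac{\cL}{\log t}\,dt,
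\]
such that the following holds. Take any times $t\to\infty$ outside $E$ along which $(\theta,\omega)/\log t$ and the contrasts converge. Then $\bar\theta=\lim\theta/\log t$ is a KKT point of $\RSVM(\kappa,R)$ for the limiting contrasts, and \eqref{eq:weights} holds along these times. Here $(\kappa,R)=(1,\emptyset)$ for the sigmoid selector, and $(\kappa,R)$ is as in Theorem~\ref{thm:bias}(b) for the softmax selector.
\end{theorem}

The proof is in Appendix~\ref{app:deep}. For the sigmoid selector, the hypothesis holds at initialization on any pool, provided the initial validation loss is below $(\log 2)/N'$ and $\gamma$ is small.

\noindent\textbf{Limitation of the softmax selector.}
Softmax is used in \cite{source} to stop all weights from vanishing. Theorem~\ref{thm:bias}(a) shows that gradient descent keeps the well-fitted samples without it. Normalization also has a cost, because raising one logit lowers all other weights at once.

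\begin{prop}[Rejected samples dilute useful ones]\label{prop:softmax}
In Theorem~\ref{thm:bias}(b), let $K$ count the samples with $m_i(\bar\theta)<0$, and let $\theta_R$ be the hard-margin SVM solution for $\cV\cup R$. Then
\[
\kappa\le\frac{|R|}{|R|+K},\qquad\|\bar\theta-\theta_R\|\le\frac{B|R|}\alpha\min\Big\{1,\frac{N-K}{|R|+K}\Big\}.
\]
Suppose further that $\omega^0=0$ and the pool contains exactly one empty response, for which $\ell\equiv0$ and $m\equiv+\infty$. Then Theorem~\ref{thm:bias} applies from every $\theta^0$, and if $K\ge1$ that response is the only leader.
\end{prop}

The proof is in Appendix~\ref{app:softmax}. With one leader, every other weight is at most $k^{-K/(K+1)+o(1)}$. Apart from the leader, a useful sample then outweighs a refuted one by a factor of at most $k^{1/(K+1)+o(1)}$. This is consistent with the concentrated weights and poorly resolved rankings reported in \cite{shi}. For the sigmoid selector, adding refuted samples does not change the set of KKT points at all. We study that selector next.

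\section{Test error of \BDS{} under a harmful majority}

\subsection{Data model}

We take tokens in $\{\pm1\}$ and $\theta\in\R^p$, so each prompt has $2^D$ responses of length $D$. The contrast at position $d$ is $y_dh(x,y_{<d})$. Let $y_\theta(x)$ be the greedy response of $\theta$. A unit vector $\theta^*$ defines the \emph{correct} response $y^*(x)=y_{\theta^*}(x)$. The test error is
\[
\err(\theta)=\Pr_x[y_\theta(x)\ne y^*(x)].
\]

\begin{assumption}[Gaussian features]\label{ass:gauss}
A random prompt carries independent vectors $h_{d,t}\sim\mathcal N(0,I_p)$ for $d\in[D]$ and $t\in[T]$. Its features are $h(x,y_{<d})=h_{d,S(y_{<d})}$, where $S$ is a fixed map from prefixes to $[T]$. The validation set consists of $N'$ independent prompts with their correct responses.
\end{assumption}

For example, $T=2$ allows dependence on the previous token, and $T=2^{D-1}$ allows dependence on the whole prefix. Call a response \emph{blatant} if its margin under $\theta^*$ is at most $-\Delta$, that is, if at least one of its tokens is clearly wrong.

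\begin{assumption}[Untrusted pool]\label{ass:pool}
Let $\beta,\zeta\in(0,1]$ and $\Delta\in(0,\infty]$. The pool contains $n$ independent prompts with responses $y\sim Q(\cdot\mid x)$, where for almost every $x$,
\[
\beta\le Q(y^*(x)\mid x)\le2\beta,\qquad Q(y\mid x)\le(1-\zeta)\beta\quad\text{for every }y\ne y^*(x)\text{ that is not blatant}.
\]
An adversary who sees all the data may then add any finite number of refuted samples, with arbitrary features.
\end{assumption}

The correct response only has to be more frequent than each \emph{subtly} wrong one. A single blatant response may take all the remaining probability, and its other tokens may be arbitrary. The case $D=1$, $\Delta=\infty$ includes Massart noise.

\subsection{Oracle rate and useful data coverage}

Fix $\delta\in(0,1)$ and put $L=\log(e\,nN'DT/\delta)$. The notation $\widetilde O$ hides powers of $L$.

\begin{theorem}[\BDS{} attains the oracle rate]\label{thm:rate}
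There are absolute constants $C_0,C_1,C$ with the following property. Suppose Assumptions~\ref{ass:gauss}--\ref{ass:pool} hold, $p\ge C_0\log(e/\delta)$, and
\[
N'\ge C_0\,pL\max\Big\{\frac1\zeta,\frac{\sqrt L}{D\Delta}\Big\},\qquad
\frac{C_0\,pL^{5/2}}{\zeta^2\beta n}\le\epsilon\le1,\qquad
\alpha=\frac{C_1L^2\beta n\epsilon^3}{D^2}.
\]
With probability at least $1-\delta$, for every choice of the adversary, every KKT point $\theta$ of $\RSVM(1,\emptyset)$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\err(\theta)\le CL^2\epsilon/\zeta$;
\item with at most $C\beta nL^2\epsilon/\zeta$ exceptions, correct pool samples have $m_i(\theta)>1$ and all other pool samples have $m_i(\theta)<0$.
\end{enumerate}
In particular, take the smallest allowed $\epsilon$ and run \eqref{eq:gd} with the sigmoid selector, any $\gamma$, any initialization, and $\eta$ as in Theorem~\ref{thm:bias}. Then
\[
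\lim_{k\to\infty}\err(\theta^k)=\widetilde O\Big(\frac p{\zeta^3\beta n}\Big).
\]
With $\widetilde O(p/\zeta^3)$ exceptions, correct samples keep a positive limiting weight and all others have weight $k^{-1+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The validation constraints confine $\theta$ to a cone in which its greedy response is almost never blatant. In that cone, the samples that contribute to \eqref{eq:kkt} pull on average toward $\theta^*$. The validation set therefore only needs to deliver a small constant test error, and the pool supplies the rest. Tuning $\alpha$ affects only the rate: for fixed $\alpha$, such as $\alpha=1$, the theorem gives error $\widetilde O(n^{-1/3})$ for large $n$.

\subsection{Comparison with direct mixing}

Direct mixing minimizes $\frac\rho N\sum_i\ell_i+\frac{1-\rho}{N'}\sum_j\ell_j$. Call an estimator of $\theta^*$ a \emph{mixing rule} if it uses the pool responses only through the function $\theta\mapsto\sum_i\ell_i(\theta)$. This includes validation-only training. It also includes direct mixing with any full-batch optimizer, regularizer, schedule for $\rho$ and stopping time, all of which may be tuned on the validation set.

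\begin{theorem}[Separation and optimality]\label{thm:mix}
There are absolute constants $c,C>0$ with the following property. Let $\theta^*$ be uniform on the sphere, and let Assumption~\ref{ass:gauss} hold with $T=1$. Suppose $p\ge C\log(e/\delta)$, $D\ge C\max\{L,p^{1/3}\}$, $N'\ge CpL$ and $n\ge CpL^{5/2}$. Let the pool contain both $(x,y^*(x))$ and $(x,-y^*(x))$ for $n$ independent prompts $x$. Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}[label=(\alph*)]
\item \BDS{} with the sigmoid selector, tuned as in Theorem~\ref{thm:rate}, has limiting error $\widetilde O(p/n)$.
\item Any given mixing rule has error at least $cp/N'$.
\item Any given estimator of $\theta^*$ has error at least $cp/(n+N')$, even if it is told which samples are correct.
\item Add one empty response and $K'$ copies of one incorrect pool sample. Statement (a) is unchanged. For any fixed $\alpha$ and $\omega^0=0$, the limit $\bar\theta$ of the softmax selector tends to the validation-only SVM as $K'\to\infty$.
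\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mix}. Thus \BDS{} beats every mixing rule by a factor $n/N'$, up to logarithms. Part (c), with $\beta n$ in place of $n$, shows that for constant $\zeta$ and $\beta n\ge N'$ the rate of Theorem~\ref{thm:rate} matches the best rate on the cleaned pool, up to logarithms.

\section{Conclusions and limitations}

Gradient-based \BDS{} implicitly finds a KKT point of a ramp-loss SVM, and its weights record clipped margins on a logarithmic scale. With sigmoid weights and Gaussian features, a small validation set then suffices to learn from a mostly harmful pool at the oracle rate.

\noindent\textbf{Limitations.}
Our guarantees describe the limit of full-batch training. We give no bound on the number of steps, and implicit-bias limits are typically approached slowly. For trainable backbones we prove a subsequential statement and no test-error bound. Theorem~\ref{thm:rate} uses Gaussian features and binary tokens. We expect the softmax selector to have one leader for almost every initialization when $K\ge1$, but prove uniqueness only in the case stated in Proposition~\ref{prop:softmax}.

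\begin{thebibliography}{99}\small
\bibitem{black} M. Black and A. Rangarajan. On the unification of line processes, outlier rejection, and robust statistics with applications in early vision. \emph{IJCV}, 1996.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
\bibitem{cai} Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025.
\bibitem{csv} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{collobert} R. Collobert, F. Sinz, J. Weston and L. Bottou. Trading convexity for scalability. \emph{ICML}, 2006.
\bibitem{cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, 1965.
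\bibitem{das} A. Das, A. Jain, W. Kong and R. Sen. Efficient list-decodable regression using batches. \emph{ICML}, 2023.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{dktz} I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. \emph{COLT}, 2020.
\bibitem{du} Z. Du, J. Zhao and B. A. Li. On the difficulty of learning a meta-network for training data selection. \emph{ICML}, 2026. arXiv:2606.00571.
\bibitem{franceschi} L. Franceschi, M. Donini, P. Frasconi and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. \emph{ICML}, 2017.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
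\bibitem{hu} W. Hu, Z. Li and D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. \emph{ICLR}, 2020.
\bibitem{ivanova} A. Ivanova and P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.
\bibitem{ji} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem{long} P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 1995.
\bibitem{lyu} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{ren} M. Ren, W. Zeng, B. Yang and R. Urtasun. Learning to reweight examples for robust deep learning. \emph{ICML}, 2018.
\bibitem{seal} H. Shen, P.-Y. Chen, P. Das and T. Chen. SEAL: Safety-enhanced aligned LLM fine-tuning via bilevel data selection. \emph{ICLR}, 2025.
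\bibitem{pbgd} H. Shen, Q. Xiao and T. Chen. On penalty-based bilevel gradient descent method. \emph{Mathematical Programming}, 2025.
\bibitem{shi} R. Shi, S. Yang, Z. Su, X. Hou and Y. Liu. Safety-preserving medical LLM fine-tuning via bilevel data selection. arXiv:2611.20643, 2026.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem{unlocking} Q. Xiao and T. Chen. Unlocking global optimality in bilevel optimization: a pilot study. \emph{ICLR}, 2025.
\bibitem{source} Q. Xiao, Y. Xuan, G. Liu, R. R. Kompella and T. Chen. Bilevel data curation for LLM fine-tuning: offline selection and online self-refining generation. arXiv:2511.21056, 2025.
\bibitem{xu} L. Xu, K. Crammer and D. Schuurmans. Robust support vector machine training via convex outlier ablation. \emph{AAAI}, 2006.
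\bibitem{yan} S. Yan and C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. \emph{NeurIPS}, 2017.
\bibitem{zhai} R. Zhai, C. Dan, J. Z. Kolter and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. \emph{ICLR}, 2023.
\bibitem{zhang} Y. Zhang, C. Holtz, G. Mishne and A. Cloninger. Revisiting meta-learning with noisy labels: reweighting dynamics and theoretical guarantees. arXiv:2510.12209, 2025.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{The logarithm of the penalty objective}

\begin{lemma}[One response]\label{lem:loss}
Fix a nonempty response with $J$ contrasts, drop its index, and let $f=-\log\ell$. Then $\nabla f=\sum_gc_gg$ with coefficients $c_g\ge0$, and:
\begin{enumerate}[label=(\roman*)]
\item $(1-e^{-\ell})/\ell\le\sum_gc_g\le\min\{1,D/\ell\}$ and $\|\nabla^2\ell\|\le B^2\ell$;
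\item $\ip{\nabla f}\theta\ge\max\{f-2,-1\}$;
\item $e^{-m^+}\log2\le\ell\le J(1+|m|)e^{-m^+}$ and $c_g\le2e^{m^+-\ip g\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_d$ be the $d$-th summand in \eqref{eq:loss}. For $g\in\cG_d$, let $P_g=e^{-\ip g\theta-\ell_d}$ be the probability of the corresponding wrong token. Then $c_g=P_g/\ell$, and
\[
\sum_gP_g=\sum_d(1-e^{-\ell_d})\in[1-e^{-\ell},\ \min\{\ell,D\}].
\]
Together with $0\preceq\nabla^2\ell\preceq\sum_gP_g\,g\otimes g$, this proves (i).

Since $\ip g\theta=\log(1/P_g)-\ell_d$, we have $\ell\ip{\nabla f}\theta\ge\sum_gP_g\log(1/P_g)-\ell\ge-\ell$. This proves (ii) when $\ell\ge1$. When $\ell<1$, use $P_g\le\ell$ to get $\sum_gP_g\log(1/P_g)\ge f(1-e^{-\ell})\ge f\ell(1-\ell/2)$. Now $f\ell\le1$ gives (ii).

Part (iii) follows from $\log(1+e^{-m})\le\ell\le J\log(1+e^{-m})$ and $P_g\le e^{-\ip g\theta}$.
\end{proof}

Next let $\chi_i=-\log\sigma_i$. Its gradient and its piecewise linear approximation are
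\[
\begin{array}{lll}
\text{sigmoid:}&\nabla\chi_i=-(1-\sigma_i)e_i,&\chi_i^\infty(\omega)=\omega_i^-,\\
\text{softmax:}&\nabla\chi_i=\sigma-e_i,&\chi_i^\infty(\omega)=\max_{i'}\omega_{i'}-\omega_i.
\end{array}
\]
In both cases $|\chi_i-\chi_i^\infty|\le\log N$, $\|\nabla\chi_i\|\le\sqrt2$ and $0\preceq\nabla^2\chi_i\preceq I$. Convexity gives
\begin{equation}\label{eq:chi}
\ip{\nabla\chi_i(\omega)}\omega\ge\chi_i(\omega)-\chi_i(0)\ge\chi_i(\omega)-\log N.
\end{equation}

In the variable $z=(\theta,\omega/\sqrt\alpha)$, the iteration \eqref{eq:gd} is gradient descent with stepsize $\eta$. Write $\cL=\sum_ab_ae^{-F_a}$, where $(b_j,F_j)=(1/N',f_j)$ on $\cV$ and $(b_i,F_i)=(\gamma/N,f_i+\chi_i)$ on the pool. Define
\[
s=\log(\cL_*/\cL),\qquad q_a=b_ae^{-F_a}/\cL .
\]
Then $q$ is a probability vector and $\nabla s=\sum_aq_a\nabla F_a$. Unless marked otherwise, derivatives of $s$, $F_a$ and $\cL$ are taken in $z$. An empty response has no term in $\cL$, and all arguments below apply to it with $q_i=0$.

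\begin{lemma}[One-sided Euler inequality]\label{lem:euler}
For all $z$, we have $\|\nabla s\|\le G$, $\nabla^2s\succeq-G^2I$ and $\ip{\nabla s}z\ge s$.
\end{lemma}

\begin{proof}
The first claim follows from $\|\nabla F_a\|\le G$. For the second, note that $\nabla_\omega^2\sigma_i=\sigma_i(\nabla\chi_i\nabla\chi_i^\top-\nabla^2\chi_i)$ has norm at most $2\sigma_i$. By Lemma~\ref{lem:loss}(i), the Hessian of $\sigma_i\ell_i$ in $z$ has norm at most $(B^2+2B\sqrt{2\alpha}+2\alpha)\sigma_i\ell_i$. Hence $\|\nabla^2\cL\|\le G^2\cL$, and $\nabla^2s=\nabla s\nabla s^\top-\nabla^2\cL/\cL\succeq-G^2I$.

Finally, Lemma~\ref{lem:loss}(ii) and \eqref{eq:chi} give $\ip{\nabla F_a}z\ge F_a-2-\log N$. The choice of $\cL_*$ gives $F_a\ge\log(b_a/\cL)\ge s+2+\log N$. Averaging with weights $q_a$ proves the third claim.
\end{proof}

\begin{lemma}[Aligned limits are KKT points]\label{lem:limit}
Let $t_l\to\infty$, $z_l/t_l\to\bar z=(\bar\theta,\bar\omega/\sqrt\alpha)$ and $s(z_l)/t_l\to1$. Suppose that the angle between $z_l$ and $\nabla s(z_l)$ tends to zero. The contrasts may depend on $l$, provided they converge. For the sigmoid selector, suppose that the logits are bounded above.

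Then $\bar\theta$ is a KKT point of $\RSVM(\kappa,R)$ for the limiting contrasts, with $(\kappa,R)$ as in Theorem~\ref{thm:bias}, and $t_l^{-1}\log\sigma_i$ tends to the limit in \eqref{eq:weights}. For fixed contrasts, only finitely many $\bar z$ arise in this way.
\end{lemma}

\begin{proof}
\textbf{Step 1: Multipliers.}
Write $m_a=m_a(\bar\theta)$. By Lemma~\ref{lem:loss}(iii), $F_a(z_l)/t_l\to M_a$, where $M_j=m_j^+$ on $\cV$ and $M_i=m_i^++\chi_i^\infty(\bar\omega)$ on the pool. Since $s=\min_aF_a+O(1)$, we have $\min_aM_a=1$, and $q_a\to0$ whenever $M_a>1$.

Pass to a subsequence along which $q$, the weights $\sigma$ and all coefficients $c_g$ converge. By Lemma~\ref{lem:euler}, $s/\|z_l\|\le\|\nabla s\|\le G$. So $\bar z\ne0$ and $\nabla s\to\mu\bar z$ for some $\mu>0$. With $\lambda_a=\lim q_a/\mu$ and $\bar g_a=\lim\nabla f_a$, we obtain
\begin{equation}\label{eq:raw}
\bar\theta=\sum_a\lambda_a\bar g_a,\qquad\bar\omega=\alpha\sum_i\lambda_i\lim\nabla\chi_i,\qquad M_a\ge1,\qquad\lambda_a=0\text{ unless }M_a=1.
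\end{equation}

We check that $\bar g_a\in\partial m_a^+(\bar\theta)$. If $m_a<0$, then $\ell_a\to\infty$, so $\bar g_a=0$ by Lemma~\ref{lem:loss}(i). If $m_a\ge0$, then Lemma~\ref{lem:loss}(iii) gives $c_g\to0$ whenever $\ip g{\bar\theta}>m_a$. The coefficients sum to at most one, and their sum tends to one if $m_a>0$, because then $\ell_a\to0$.

\textbf{Step 2: Eliminating the selector.}
For the sigmoid selector, set $\kappa=1$ and $R=\emptyset$. Here $\bar\omega_i=-\alpha\lambda_i\lim(1-\sigma_i)$, and the last limit is positive because the logits are bounded above. If $\lambda_i>0$, then $\bar\omega_i<0$, so $\sigma_i\to0$. Thus $\bar\omega_i=-\alpha\lambda_i$ for every $i$.

For the softmax selector, set $\kappa=1-\max_i\bar\omega_i$ and $R=\arg\max_i\bar\omega_i$. For $i\notin R$ we have $\sigma_i\to0$, so again $\bar\omega_i=-\alpha\lambda_i$.

In both cases $\chi_i^\infty(\bar\omega)=1-\kappa+\alpha\lambda_i$ for $i\notin R$. By \eqref{eq:raw}, $\alpha\lambda_i\ge\kappa-m_i^+$, with equality if $\lambda_i>0$. Therefore
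\[
\alpha\lambda_i=(\kappa-m_i^+)^+,\qquad\chi_i^\infty(\bar\omega)=1-\min\{m_i^+,\kappa\}\qquad(i\notin R).
\]
For $i\in R$ we have $\chi_i^\infty(\bar\omega)=0$. Hence every $a\in\cV\cup R$ has $m_a\ge1$, and $\lambda_a=0$ unless $m_a=1$. This proves \eqref{eq:kkt} and \eqref{eq:weights}.

For softmax, \eqref{eq:raw} also gives $\sum_i\bar\omega_i=0$. This implies $\kappa\le1$ and \eqref{eq:kappa}. If $\kappa\le0$, the left side of \eqref{eq:kappa} would vanish and the right side would not. So $\kappa>0$.

\textbf{Step 3: Finiteness.}
Let $\mathcal C$ be the finite set of vectors $(g,\sqrt\alpha\,e)$, where $g$ is a contrast or zero, and $e$ is $0$, $-e_i$ or $e_{i'}-e_i$. If $\lambda_a>0$, Steps 1 and 2 show that $\lim\nabla F_a$ is a convex combination of vectors $v\in\mathcal C$ with $\ip v{\bar z}=M_a=1$. Thus $\bar z$ lies in the span of $\mathcal C'=\{v\in\mathcal C:\ip v{\bar z}=1\}$. It is therefore the minimum-norm solution of the equations $\ip vz=1$, $v\in\mathcal C'$. There are finitely many choices of $\mathcal C'$.
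\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

A subscript $k$ denotes evaluation at the $k$-th iterate. With $\tau_k=\eta\cL_k$, the update is $z_{k+1}=z_k+\tau_k\nabla s_k$.

\textbf{Step 1: Descent.}
Lemma~\ref{lem:euler} gives
\begin{equation}\label{eq:descent}
\tau_k(1-G^2\tau_k/2)\|\nabla s_k\|^2\le s_{k+1}-s_k\le G^2\tau_k.
\end{equation}
By induction, $\cL_k$ is nonincreasing and $G^2\tau_k\le1$. Since $1-e^{-t/2}\ge t/4$ on $[0,1]$, we get $\cL_k-\cL_{k+1}\ge\cL_k\tau_k\|\nabla s_k\|^2/4$. Summing,
\begin{equation}\label{eq:sum}
\sum_k\tau_k^2\|\nabla s_k\|^2=\eta^2\sum_k\|\nabla\cL_k\|^2\le4\eta\cL_0 .
\end{equation}
In particular, $\nabla\cL_k\to0$.

\textbf{Step 2: The sigmoid selector reaches the threshold.}
Here $\partial_{\omega_i}\cL=\frac\gamma N(1-\sigma_i)\sigma_i\ell_i\ge0$. So the logits are nonincreasing and $1-\sigma_i$ stays bounded away from zero. It follows that $\sigma_i\ell_i\to0$ for every $i$. As $\|\nabla\ell_i\|\le B\ell_i$, the pool's contribution to $\nabla_\theta\cL$ tends to zero, and hence $\sum_{j\in\cV}\nabla\ell_j\to0$.

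By Assumption~\ref{ass:sep}, some $\theta'$ has all validation margins at least one. Lemma~\ref{lem:loss}(i) gives $-\ip{\sum_j\nabla\ell_j}{\theta'}\ge\sum_j(1-e^{-\ell_j})$. Thus every $\ell_j\to0$, and $\cL_k\to0$.

\textbf{Step 3: Control of the normalized margin.}
For either selector we now have $s_{k_0}>0$ for some $k_0$. For $k\ge k_0$, let $\vartheta_k$ be the angle between $z_k$ and $\nabla s_k$, and let $x_k=\tau_k\|\nabla s_k\|^2/s_k$. The inequality $\ip{\nabla s_k}{z_k}\ge s_k>0$ gives
\begin{equation}\label{eq:radial}
\frac{s_k}{\|z_k\|}\le\|\nabla s_k\|\le G,\qquad
\frac{\ip{\nabla s_k}{z_k}}{\|z_k\|^2}=\frac{\|\nabla s_k\|^2\cos^2\vartheta_k}{\ip{\nabla s_k}{z_k}}\le\frac{\|\nabla s_k\|^2\cos^2\vartheta_k}{s_k}.
\end{equation}
Expanding $\|z_{k+1}\|^2$ and using \eqref{eq:descent}, we obtain
\[
\log\frac{\|z_{k+1}\|}{\|z_k\|}\le x_k\cos^2\vartheta_k+\frac{x_k^2}2,\qquad
\log\frac{s_{k+1}}{s_k}\ge x_k-\frac{G^2\tau_kx_k}2-\frac{x_k^2}2 .
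\]
So the increment of $\log(s_k/\|z_k\|)$ is at least $x_k\sin^2\vartheta_k-G^2\tau_kx_k/2-x_k^2$. Both error terms are summable, by \eqref{eq:sum}, $s_k\ge s_{k_0}$ and $x_k\le G^2\tau_k/s_{k_0}$. Since $s_k/\|z_k\|\le G$, there is $c>0$ such that
\[
\|\nabla s_k\|\ge s_k/\|z_k\|\ge c,\qquad\sum_kx_k\sin^2\vartheta_k<\infty.
\]
Now \eqref{eq:descent} yields $\eta c^2/2\le1/\cL_{k+1}-1/\cL_k\le2\eta G^2$. Hence $\cL_k=\Theta(1/k)$, $s_k=\log k+O(1)$, $\|z_k\|=\Theta(\log k)$ and $x_k=\Theta(1/(k\log k))$.

\textbf{Step 4: Convergence.}
The sequence $\hat z_k=z_k/\log k$ is bounded, and $\|\hat z_{k+1}-\hat z_k\|\le Cx_k$ for some $C$. Let $\bar z$ be a limit point. We claim that $\hat z_k\to\bar z$ and $\vartheta_k\to0$ along a common subsequence.

Otherwise, since $\vartheta_k<\pi/2$, there is $\nu>0$ such that $\sin^2\vartheta_k\ge\nu$ for all large $k$ with $\|\hat z_k-\bar z\|\le2\nu$. Start at an arbitrarily late $k$ with $\|\hat z_k-\bar z\|\le\nu$. The steps taken until the sequence leaves the $2\nu$-ball have $\sum x_k\ge\nu/C$, and this sum is infinite if it never leaves. So every tail of $\sum_kx_k\sin^2\vartheta_k$ is at least $\nu^2/C$, a contradiction.

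Lemma~\ref{lem:limit} therefore applies to every limit point, and there are finitely many of them. The limit set of a bounded sequence with vanishing increments is connected, so $\hat z_k$ converges.

Finally, for the sigmoid selector, $m_i(\bar\theta)>1$ makes $\ell_i(\theta^k)=k^{-m_i(\bar\theta)+o(1)}$ summable. Then $\omega_i^k$ has a finite limit. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

The bound $\int(\|\dot z\|^2+\|\dot\psi\|^2)\,dt\le\cL(0)$ shows that the flow exists for all time and that $\|z(t)\|=o(\sqrt t)$. Lemma~\ref{lem:euler} holds for each $\psi$ with the same constants.

\textbf{Step 1: The sigmoid selector reaches the threshold.}
Write $\cL=\cL_{\rm val}+\cL_{\rm pool}$ for the two sums in \eqref{eq:obj}. Once $\cL<(\log2)/N'$, every $\ell_j$ stays below a constant smaller than $\log2$. So all validation margins stay above some $c_0>0$. By Lemma~\ref{lem:loss}, $-\ip{\nabla\ell_j}\theta\ge c_0(1-e^{-\ell_j})\ge c_0\ell_j/2$ on $\cV$, and $-\ip{\nabla\ell_i}\theta\ge-\ell_i$ on the pool. The logits are nonincreasing, so for some $c_1>0$,
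\[
\frac d{dt}\frac{\|\theta\|^2}2\ge\frac{c_0}2\cL_{\rm val}-\cL_{\rm pool},\qquad-\frac d{dt}\sum_i\omega_i\ge c_1\cL_{\rm pool}.
\]
For large $C$, the function $\|\theta\|^2/2-C\sum_i\omega_i$ thus has derivative at least $c_0\cL/2$. This function is $o(t)$ and $\cL$ is nonincreasing, so $\cL\to0$.

\textbf{Step 2: Control of the normalized margin.}
For either selector, $s>0$ after some time. Let $\vartheta$ be the angle between $z$ and $\nabla s$. We have $\dot z=\cL\nabla s$ and $\dot s=\cL(\|\nabla s\|^2+\|\nabla_\psi s\|^2)$. As in \eqref{eq:radial},
\begin{equation}\label{eq:flow}
\frac d{dt}\log\frac s{\|z\|}\ge\frac\cL s\big(\|\nabla s\|^2\sin^2\vartheta+\|\nabla_\psi s\|^2\big).
\end{equation}
Hence $c\le s/\|z\|\le\|\nabla s\|\le G$ for some $c>0$, and the right side of \eqref{eq:flow} is integrable. Also $\frac d{dt}(1/\cL)\ge c^2$, so $s\ge\log t-O(1)$.

\textbf{Step 3: The time scale.}
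Fix $\nu>0$. Consider a maximal interval of times $t\ge2$ on which $s>(1+\nu)\log t$, with left endpoint $t_1$. On it $\cL\le\cL_*t^{-1-\nu}$, so
\[
\log\frac{s(t)}{s(t_1)}\le\int_{t_1}^\infty\frac{G^2\cL_*u^{-1-\nu}+\cL\|\nabla_\psi s\|^2}{s}\,du .
\]
The integral is finite and $s\to\infty$, so every such interval is bounded. The integral also tends to zero as $t_1\to\infty$. Thus $\limsup s/\log t\le1+\nu$, and so $s/\log t\to1$. This gives $\cL=t^{-1+o(1)}$ and $\|z\|=O(\log t)$.

\textbf{Step 4: Exceptional times.}
Since $\frac d{dt}\log\|z\|\le G^2\cL/s$ and $\|z\|\to\infty$, we have $\int\cL/s\,dt=\infty$. By \eqref{eq:flow}, $\int(\cL/s)\sin^2\vartheta\,dt<\infty$. Choose $\nu(t)\downarrow0$ so slowly that the last integral stays finite when its integrand is divided by $\nu(t)$. Then $E=\{t:\sin^2\vartheta>\nu(t)\}$ has $\int_E\cL/s\,dt<\infty$. Outside $E$ we have $\vartheta\to0$, and Lemma~\ref{lem:limit} applies. \qed

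\subsection{Proof of Proposition~\ref{prop:softmax}}\label{app:softmax}

Each of the $K$ samples has $\xi_i=\kappa$, so \eqref{eq:kappa} gives $K\kappa\le|R|(1-\kappa)$. This is the bound on $\kappa$.

Let $v=\alpha^{-1}\sum_{i\notin R}\xi_i\bar g_i$. By \eqref{eq:kkt}, $\bar\theta$ is the Euclidean projection of $v$ onto the polyhedron $\{\theta:m_a(\theta)\ge1,\ a\in\cV\cup R\}$. The point $\theta_R$ is the projection of $0$. Projections are nonexpansive, and the $K$ samples have $\bar g_i=0$. Therefore
\[
\|\bar\theta-\theta_R\|\le\|v\|\le\frac B\alpha\min\{|R|(1-\kappa),\,(N-K)\kappa\},
\]
which gives the second bound.

Now let sample $1$ be the empty response. Put $\bar\ell=\sum_i\sigma_i\ell_i$ and $\Gamma_i=\omega_1-\omega_i$ for $i\ne1$. Since $\partial_{\omega_i}\cL=\frac\gamma N\sigma_i(\ell_i-\bar\ell)$ and $\ell_i>0=\ell_1$, the logit $\omega_1$ is nondecreasing and
\[
\Gamma_i^{k+1}-\Gamma_i^k>(1-e^{-\Gamma_i^k})(\omega_1^{k+1}-\omega_1^k).
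\]
Starting from $\Gamma_i^0=0$, the sequence $\Gamma_i^k$ is strictly increasing, and
\begin{equation}\label{eq:gap}
\Gamma_i^k\ge(1-e^{-\Gamma_i^1})(\omega_1^k-\omega_1^1)\qquad(k\ge1).
\end{equation}
In particular $\sigma_1\ge1/N$. By \eqref{eq:sum}, $\partial_{\omega_1}\cL\to0$, so $\bar\ell\to0$. As in Step 2 of Appendix~\ref{app:bias}, it follows that $\cL_k\to0$, and Theorem~\ref{thm:bias} applies. If $K\ge1$, then $\bar\omega_1=1-\kappa>0$, and \eqref{eq:gap} gives $\bar\omega_i<\bar\omega_1$ for all $i\ne1$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In the lemmas below, $c$ and $C$ are absolute constants that do not depend on $C_0$ or $C_1$. Let $\varphi$ be the angle between $\theta$ and $\theta^*$. The features along the greedy path of any fixed vector are independent standard Gaussians, because the index of each is determined by earlier positions. Hence
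\begin{equation}\label{eq:err}
\err(\theta)=1-(1-\varphi/\pi)^D\le D\varphi/\pi .
\end{equation}
We use three standard facts.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item \emph{Relative deviations} \cite[Theorem 5.1]{bbl}. Take $n$ i.i.d.\ points and a family of sets of VC dimension at most $d_0$. With probability at least $1-\delta$, for every set $A$ in the family and every $\nu\in(0,1]$, the number of points in $A$ differs from $n\Pr[A]$ by at most $\nu n\Pr[A]+C(d_0\log(en)+\log(e/\delta))/\nu$.
\item \emph{Semialgebraic families} \cite{gj}. Sets defined by a fixed Boolean formula in $J$ polynomial inequalities of bounded degree, with $p'$ real parameters, have VC dimension $O(p'\log(eJ))$.
\item \emph{Gaussian matrices} \cite{ds}. With probability at least $1-2e^{-t^2/2}$, a standard Gaussian $l\times p$ matrix has norm at most $\sqrt p+\sqrt l+t$ and, if $l\le p$, smallest singular value at least $\sqrt p-\sqrt l-t$.
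\end{enumerate}

\begin{lemma}[Geometry of the validation set]\label{lem:val}
Let $\varphi_0=C'pL/(N'D)$ for a suitable absolute constant $C'$. If $C_0$ is large, then $\varphi_0\le\min\{\zeta/D,\Delta/\sqrt{2L}\}$, and with probability at least $1-\delta/2$:
\begin{enumerate}[label=(\roman*)]
\item every $\theta$ that fits $\cV$ has $\varphi\le\varphi_0$;
\item every unit vector $w$ has $\min_{j\in\cV}m_j(w)\le\varphi_0$;
\item some unit vector $v$ has $\min_{j\in\cV}m_j(v)\ge\varrho:=c\varphi_0/L^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\varphi_0$ follows from the hypothesis on $N'$. The $N'D$ validation contrasts are i.i.d.\ copies of $g=A\theta^*+g^\perp$, where $A$ is half-normal and $g^\perp$ is an independent standard Gaussian orthogonal to $\theta^*$. The halfspace $\{\ip g\theta\le0\}$ has probability $\varphi/\pi$. The halfspace $\{\ip gw\le\varphi_0\}$ has probability at least $\varphi_0/3$, because $|\ip gw|$ is half-normal. Applying (F1) to halfspaces with $\nu=1/2$ proves (i) and (ii).

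For (iii), let $t=p/(32N'D)$, and call a contrast low if $A\le t$. Except with probability $Ce^{-cp}$, at most $p/16$ contrasts are low, and by (F3) the matrix of their parts $g^\perp$ has smallest singular value at least $\sqrt p/2$. The minimum-norm $v'\perp\theta^*$ with $\ip g{v'}=1$ for all low contrasts then has $\|v'\|\le1/2$.

Given all values of $A$, the vector $v'$ is independent of the other parts $g^\perp$. So, except with probability $N'De^{-8L}$, every other contrast has $\ip g{v'}\ge-2\sqrt L$. The vector $\theta^*+tv'/(4\sqrt L)$ has norm at most $2$ and inner product at least $t/(4\sqrt L)$ with every contrast. Normalizing it proves (iii).
\end{proof}

From now on, sums and counts over $i$ range over the $n$ random pool samples, and $\xi_i=(1-m_i^+)^+$. Apply (F3) with $t=C\sqrt{lL}$ to every set of $l$ of the $nDT$ pool features, for every $l$. By a union bound and Cauchy--Schwarz, with probability at least $1-\delta/4$,
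\begin{equation}\label{eq:subset}
\sum_{i\in I}\max_{g\in\cG_i}|\ip gu|\le C\sqrt L\,(|I|+p)\,\|u\|\qquad\text{for all }I\subseteq[n]\text{ and }u\in\R^p.
\end{equation}

\begin{lemma}[The pool pulls toward $\theta^*$]\label{lem:pool}
With probability at least $1-\delta/2$, inequality \eqref{eq:subset} holds, and so do the following for all $\theta$ with $\varphi\le\varphi_0$ and $r:=\|\theta\|\ge D$.
\begin{enumerate}[label=(\roman*)]
\item At most $C(\beta nD/r+pL^2)$ samples have $0\le m_i\le1$.
\item At least $c\beta nD/r-CpL^2$ samples have $1/4\le m_i\le3/4$.
\item At most $C(\beta nD\varphi+pL^2)$ samples are correct with $m_i<0$ or incorrect with $m_i\ge0$.
\item For all choices of $\bar g_i\in\partial m_i^+(\theta)$,
\[
\sum_i\xi_i\ip{\bar g_i}{\theta^*}\ge\Big(\frac{c\zeta\beta nD}r-\frac{CpL^{5/2}}\zeta\Big)\sin\varphi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=rw$ and $\theta^*=w\cos\varphi+u\sin\varphi$, where $u\perp w$ is a unit vector. Note that $\cos\varphi>0$.

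\textbf{Step 1: Uniformity.}
Every event and superlevel set used below is a Boolean combination of $O(D^2)$ inequalities of bounded degree in $(\theta,u)$ and the level. By (F2), fact (F1) applies with additive term $CpL^2/\nu$. Integrating over levels extends it to functions with values in $[0,M]$, with additive term $CMpL^2/\nu$. We use a fixed number of such families and give them total failure probability $\delta/4$. These bounds hold for all $(\theta,u)$ at once, including points where margins tie or vanish. It remains to estimate expectations for fixed $(\theta,u)$.

\textbf{Step 2: The greedy path.}
Almost surely, a sample has $m\ge0$ if and only if its response is $y_\theta(x)$. Let $g_1,\dots,g_D$ be the contrasts of $y_\theta(x)$, and put $A_d=\ip{g_d}w$ and $Z_d=\ip{g_d}u$. These variables are independent, with $A_d$ half-normal and $Z_d$ standard normal. Token $d$ agrees with $\theta^*$ when $A_d\cos\varphi+Z_d\sin\varphi>0$, and $y_\theta=y^*$ when all tokens agree.

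If $y_\theta$ is blatant, then $Z_d\sin\varphi\le-\Delta$ for some $d$. This has probability at most $De^{-L}\le1/n$. Outside that event, $Q(y_\theta\mid x)\le2\beta$, and $Q(y_\theta\mid x)\le(1-\zeta)\beta$ if $y_\theta\ne y^*$. So the event in (i) has probability at most $2\beta D/r+1/n$. By \eqref{eq:err}, the event in (iii) has probability at most $\beta D\varphi+1/n$. This proves (i) and (iii).

Let $d_*$ minimize $A_d$, and write $A_*=A_{d_*}$ and $Z_*=Z_{d_*}$. Then $Z_*$ is standard normal and independent of $A_*$. Given $(d_*,A_*,Z_*)$, every other $A_d$ is a half-normal conditioned to exceed $A_*$, so its token disagrees with probability at most $\varphi/\pi$. Since $D\varphi\le\zeta$,
\begin{equation}\label{eq:agree}
\Pr[y_\theta=y^*\mid d_*,A_*,Z_*]\ge1-\zeta/2\qquad\text{whenever }Z_*>0.
\end{equation}
The density of $A_*$ is at least $cD$ on $[0,3/(4D)]$. As $r\ge D$,
\begin{equation}\label{eq:band}
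\Pr[1/4\le rA_*\le3/4]\ge cD/r,\qquad\Psi:=\E(1-rA_*)^+\ge cD/r .
\end{equation}
Combining \eqref{eq:agree}, \eqref{eq:band} and $Q(y^*\mid x)\ge\beta$ proves (ii).

\textbf{Step 3: Correct and incorrect samples.}
For a sample with $m\ge0$, let $Z$ be the least value of $\ip gu$ among its contrasts with $\ip g\theta=m$. Such contrasts satisfy $\ip g{\theta^*}\ge Z\sin\varphi$. If the sample is correct, all its contrasts also satisfy $\ip g{\theta^*}\ge0$. Set $M=\sqrt{2L}$ and
\[
U=\xi\min\{Z^+,M\}\,\mathbf1\{m>0,\text{ correct}\},\qquad
U'=\xi\min\{Z^-,M\}\,\mathbf1\{m\ge0,\text{ incorrect}\}.
\]
For every sample and every $\bar g\in\partial m^+(\theta)$, it follows that
\begin{equation}\label{eq:pointwise}
\xi\ip{\bar g}{\theta^*}\ge\big(U-U'-|Z|\,\mathbf1\{m\ge0,\ Z<-M\}\big)\sin\varphi .
\end{equation}

Let $\mu=\E\min\{Z_*^+,M\}=\E\min\{Z_*^-,M\}$, which is at least $1/4$. By Step 2,
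\[
\E U\ge(1-\zeta/2)\beta\mu\Psi,\qquad\E U'\le(1-\zeta)\beta\mu\Psi+M/n .
\]
Apply Step 1 with $\nu=\zeta/8$. Since $(1-\zeta/8)(1-\zeta/2)-(1+\zeta/8)(1-\zeta)\ge\zeta/4$, we get
\[
\sum_i(U_i-U_i')\ge\zeta\beta n\Psi/16-CpL^{5/2}/\zeta .
\]
The event $\{m\ge0,\ Z<-M\}$ has probability at most $e^{-L}\le1/n$, so it contains at most $CpL^2$ samples. By \eqref{eq:subset}, their values of $|Z|$ sum to at most $CpL^{5/2}$. Summing \eqref{eq:pointwise} and using \eqref{eq:band} proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Work on the events of Lemmas~\ref{lem:val} and~\ref{lem:pool}. Let $\theta=rw$ be a KKT point, with $\|w\|=1$. It fits $\cV$, so every refuted sample has negative margin and drops out of \eqref{eq:kkt}. Lemma~\ref{lem:val} gives $\varphi\le\varphi_0$ and $r\ge1/\varphi_0\ge D$, so Lemma~\ref{lem:pool} applies.

Put $r_0=D/\epsilon$ and $\Lambda=\sum_{j\in\cV}\lambda_j$. The hypotheses give
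\[
\alpha r_0^2=C_1L^2\beta n\epsilon,\qquad\zeta^2\beta n\epsilon\ge C_0pL^{5/2}.
\]
Taking the inner product of \eqref{eq:kkt} with $\theta$ yields
\begin{equation}\label{eq:norm}
\alpha r^2=\alpha\Lambda+\sum_i\xi_im_i^+ .
\end{equation}

\textbf{Step 1: The case $r>r_0$.}
By Lemma~\ref{lem:pool}(i), at most $C\beta n\epsilon$ pool samples contribute to \eqref{eq:kkt}. Suppose that $r\ge2/\varrho$. Take the inner product of \eqref{eq:kkt} with $v-w$, where $v$ is from Lemma~\ref{lem:val}(iii). We have $\ip\theta{v-w}\le0$ and $\|v-w\|\le2\varphi_0$. Whenever $\lambda_j>0$, we also have $\ip{\bar g_j}{v-w}\ge\varrho-1/r\ge\varrho/2$. By \eqref{eq:subset},
\[
\alpha\Lambda\varrho/2\le C\varphi_0\sqrt L\,\beta n\epsilon,\qquad\text{so}\qquad\alpha\Lambda\le CL^2\beta n\epsilon .
\]
Then \eqref{eq:norm} gives $\alpha r^2\le CL^2\beta n\epsilon$, with $C$ independent of $C_1$. Choosing $C_1\ge C$ contradicts $r>r_0$. Hence $\varrho<2/r<2\epsilon/D$, and
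\[
D\varphi\le D\varphi_0\le CL^{3/2}D\varrho\le CL^{3/2}\epsilon .
\]
The constant $C_1$ is now fixed, and later constants may depend on it.

\textbf{Step 2: The case $r\le r_0$.}
Take the inner product of \eqref{eq:kkt} with $\theta^*$. The validation terms are nonnegative and $D/r\ge\epsilon$. For large $C_0$, Lemma~\ref{lem:pool}(iv) gives
\[
C_1L^2\beta n\epsilon^2/D=\alpha r_0\ge\alpha\ip\theta{\theta^*}\ge c\zeta\beta n\epsilon\sin\varphi .
\]
Thus $D\varphi\le CL^2\epsilon/\zeta$. In both cases, \eqref{eq:err} proves (a).

\textbf{Step 3: Coverage.}
If $r\le r_0$, then \eqref{eq:norm} and Lemma~\ref{lem:pool}(ii) give $\alpha r^2\ge c\beta nD/r$ for large $C_0$. This means $(D/r)^3\le CL^2\epsilon^3$, which also holds trivially if $r>r_0$. Parts (i) and (iii) of Lemma~\ref{lem:pool} now prove (b).

Finally, $\theta^*$ fits $\cV$ almost surely, so Assumption~\ref{ass:sep} holds. The claims about the iterates follow from Theorem~\ref{thm:bias} and the continuity of \eqref{eq:err} in the direction of $\theta$.
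\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

\textbf{Step 1: The incorrect samples are refuted.}
Let $g_1,\dots,g_D$ be the contrasts of a correct pool sample. Since $T=1$, its incorrect partner has contrasts $-g_1,\dots,-g_D$. Write $\sum_dg_d=A\theta^*+Z$ with $Z\perp\theta^*$. By Gaussian concentration and $D\ge CL$, with probability at least $1-\delta/2$ all $n$ prompts have $A\ge D/2$ and $\|Z\|\le\sqrt D(\sqrt p+2\sqrt L)$.

On the event of Lemma~\ref{lem:val}, every unit $w$ that fits $\cV$ has $\varphi\le1/D$. Therefore
\[
\Big\langle\sum_dg_d,w\Big\rangle\ge\frac D4-\frac{\sqrt p+2\sqrt L}{\sqrt D}>0 .
\]
Some $-g_d$ thus has negative inner product with $w$, and the partner is refuted. Theorem~\ref{thm:rate} with $\beta=\zeta=1$ and $\Delta=\infty$ proves (a).

\textbf{Step 2: Lower bounds.}
We use a counting argument in the manner of \cite{long}. The total pool loss is
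\[
\sum_i\ell_i(\theta)=\sum_h\Big[\log\big(1+e^{-\ip h\theta}\big)+\log\big(1+e^{\ip h\theta}\big)\Big],
\]
where $h$ ranges over the $nD$ pool features. It does not depend on $\theta^*$. Condition on all features and on the estimator's internal randomness. Then $\theta^*$ is still uniform, and a mixing rule is a function of the $M=N'D$ validation tokens.

These tokens take at most $2(eM/(p-1))^{p-1}$ values as $\theta^*$ varies outside a null set \cite{cover}. A spherical cap of angle $\varphi\le\pi/2$ has measure at most $\varphi^{p-1}/2$. With $\varphi=(p-1)/(2eM)$, the output is therefore within angle $\varphi$ of $\theta^*$ with probability at most $2^{1-p}\le\delta$. Otherwise, \eqref{eq:err} gives error at least $cD\varphi\ge c'p/N'$. This proves (b).

An arbitrary estimator that is told the correct samples is a function of $M=(n+N')D$ correct tokens. The same argument proves (c).

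\textbf{Step 3: The softmax selector.}
The added samples do not change the KKT points of $\RSVM(1,\emptyset)$, so (a) persists. For softmax, Proposition~\ref{prop:softmax} applies with $K\ge K'+n$ and $N-K\le n+1$. The empty response is the only leader and imposes no constraint, so $\theta_R$ is the validation-only SVM. Hence
\[
\|\bar\theta-\theta_R\|\le\frac{B(n+1)}{\alpha(K'+n+1)}\longrightarrow0\qquad\text{as }K'\to\infty,
\]
which proves (d). \qed

\end{document}
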